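# Sharp Limits to Scale Robustness in Sequential Subset Selection with Student's *t*-distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid criterion of Määttä and Roos scores sequential least squares predictions by Student's $t$-densities with a user-chosen scale $\lambda$. Any one fixed $\lambda$ gives consistent subset selection. We determine how far this insensitivity extends, for bounded, asymptotically nonsingular designs of fixed dimension with at least one superfluous covariate.

Under finite noise variance, if $\lambda_n\log n\to\infty$, then with probability tending to one all scales above $\lambda_n$ select the true subset. On a two-covariate design this condition is necessary for every asymmetric noise law. The criterion also remains consistent when $\lambda$ is optimized, which answers a question of Määttä and Roos.

For noise with a symmetric unimodal Lipschitz density and a finite fourth moment, the exact condition is $\lambda_n\sqrt n\to\infty$, and smaller scales decide the outcome. With probability tending to one, every superset of the true subset is selected by some $\lambda$. As $\lambda$ varies, the true subset and any given strict superset change order $(1+o_P(1))(\log n)/(4\pi)$ times. The constant comes from the Gaussian process that governs the real zeros of Kac's random polynomials.

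## Introduction

A subset of regression covariates can be judged by how well it predicts each response from the preceding ones. The Predictive Least Squares (PLS) criterion of Rissanen (1986) adds up the squared prediction errors, and Wei (1992) proved its consistency. Määttä and Roos (2016) made it more robust by scoring the same errors with Student's $t$-densities. Their hybrid criterion has a scale parameter, and this article asks how much that parameter can matter.

We work with the linear model
$$y_t=z_t\beta+\varepsilon_t, \tag{1}$$
where the rows $z_t\in\mathbb R^q$ are deterministic and the $\varepsilon_t$ are i.i.d. copies of $\varepsilon$. Samples $t=-m,\dots,0$ are used only for initialization, and their rows have rank $q$. Samples $t=1,\dots,n$ are scored. This shifts the indices of Määttä and Roos by $m+1$.

The candidates are the non-empty subsets $\gamma\subseteq\{1,\dots,q\}$. The *true* subset $\gamma_*$ is the support of $\beta$, and we assume throughout that $1\le|\gamma_*|<q$. A subset is *correct* if it contains $\gamma_*$.

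Let $\widehat\beta^{(\gamma)}_t$ be the least squares estimate supported on $\gamma$ from the samples up to $t$, and let $e_{t,\gamma}=y_t-z_t\widehat\beta^{(\gamma)}_{t-1}$. The hybrid gives $e_{t,\gamma}$ a Student density with $t$ degrees of freedom and scale $\lambda>0$. Its total log-loss is
$$H_n(\gamma,\lambda)=c_n+n\log\lambda+\sum_{t=1}^n\frac{t+1}{2}\log\Big(1+\frac{e_{t,\gamma}^2}{\lambda^2t}\Big), \tag{2}$$
where $c_n$ depends only on $n$. We say that $\lambda$ *selects* $\gamma$ if $\gamma$ is the unique minimizer of $H_n(\cdot,\lambda)$.

Theorem 2 of Määttä and Roos (2016) states that, for fixed $\lambda$, the hybrid and PLS asymptotically select the same subset. They conclude that the scale has no effect in the limit, and they ask whether consistency survives when it is optimized. We know of no earlier result on the hybrid in which $\lambda$ depends on $n$ or on the data.

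Several related lines of work inform our analysis. Ing (2007) studied PLS with a delayed start in autoregressions, and a criterion of that kind will approximate the hybrid. The bias of robust losses under skewed noise is familiar from Huber regression (Sun, Zhou, and Fan 2020). Reeds (1985) counted the spurious maxima of the Cauchy likelihood as a function of location and found a Poisson limit. Our count is taken along the scale, and it behaves like the number of real zeros of a random polynomial (Kac 1943; Dembo et al. 2002).

We first find the exact range of scales on which the hybrid is reliable. We then describe what happens outside that range, relate the results to the published simulations, and list some open problems.

## Safe Scales

Call a deterministic positive sequence $(\lambda_n)$ *safe* if
$$\Pr[\text{every }\lambda\ge\lambda_n\text{ selects }\gamma_*]\to1 .$$
Above a safe sequence, any rule for choosing $\lambda$ is consistent, even one that inspects the data.

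### General Noise

Our basic assumption is that of Määttä and Roos.

**(C1)** The rows $z_t$ are bounded, $n^{-1}\sum_{t\le n}z_t^{\mathrm T}z_t\to\Lambda$ with $\Lambda$ positive definite, $\mathrm E\varepsilon=0$, and $0<\sigma^2=\mathrm E\varepsilon^2<\infty$.

**Theorem 1.** *Assume (C1).*

*(i) If $\lambda_n\log n\to\infty$, then $(\lambda_n)$ is safe.*

*(ii) Let $z_t=((-1)^t,1)$ and $\beta=(1,0)^{\mathrm T}$, and let the law of $\varepsilon$ be asymmetric. For every $K>0$, the probability that $\lambda=K/\log n$ fails to select $\gamma_*$ has a positive lower limit. Hence the condition in (i) is necessary on this design.*

Part (i) also gives an independent proof of consistency for fixed $\lambda$. The original argument shows that the ratio of the hybrid and PLS scores converges. We cannot rely on that, because the scores have order $n$, while correct subsets differ by only $O_P(\log n)$.

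Uniformity in $\lambda$ settles the question about the optimized scale.

**Corollary 2.** *Assume (C1). Each $H_n(\gamma,\lambda)$ is convex in $\log\lambda$ and has a unique minimizing $\lambda$ with probability tending to one. The criterion $\inf_{\lambda>0}H_n(\gamma,\lambda)$ is consistent.*

All proofs are in the appendix.

### Symmetric Noise

The next assumption covers Gaussian and Laplace noise.

**(C2)** We have $\mathrm E\varepsilon^4<\infty$, and $\varepsilon$ has an even Lipschitz density $f$ that is non-increasing on $[0,\infty)$.

**Theorem 3.** *Under (C1) and (C2), a sequence $(\lambda_n)$ is safe if and only if $\lambda_n\sqrt n\to\infty$. For every $K>0$, the probability that $\lambda=K/\sqrt n$ fails to select $\gamma_*$ has a positive lower limit.*

The proof shows that for $n^{-1/2}\ll\lambda\le1$ the hybrid acts like PLS with its first $\lambda^{-2}$ terms deleted. The implicit penalty per covariate is then of order $\log(n\lambda^2)$, and it runs out at the threshold.

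## The Selection Path Below the Threshold

We now hold the data fixed and let $\lambda$ vary. Small scales do not simply favor large models. They can produce any correct subset, in any order.

**Theorem 4.** *Assume (C1) and (C2).*

*(i) With probability tending to one, no incorrect subset minimizes $H_n(\cdot,\lambda)$ for any $\lambda>0$.*

*(ii) Fix $1/2\le a<b\le1$ and a finite list $\gamma_1,\dots,\gamma_k$ of correct subsets, with repetitions allowed. With probability tending to one, there are scales $n^{-b}<\lambda^{(1)}<\dots<\lambda^{(k)}<n^{-a}$ such that $\lambda^{(i)}$ selects $\gamma_i$ for every $i$.*

Our main result measures this instability exactly.

**Theorem 5.** *Assume (C1) and (C2), and let $\gamma\supsetneq\gamma_*$. Let $N_n(I)$ be the number of sign changes of $\lambda\mapsto H_n(\gamma,\lambda)-H_n(\gamma_*,\lambda)$ in an interval $I$. Then, in probability,*
$$\frac{N_n((0,\infty))}{\log n}\to\frac1{4\pi},\qquad \frac{N_n((n^{-b},n^{-a}))}{\log n}\to\frac{b-a}{2\pi}\quad\Big(\tfrac12\le a<b\le1\Big).$$

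The constants do not depend on the design, the noise law or $\gamma$. With one superfluous covariate, Theorems 4 and 5 show that the selected subset itself changes $(1+o_P(1))(\log n)/(4\pi)$ times.

Informally, a small scale hands the comparison to the few samples whose noise has size about $\lambda\sqrt t$. Well-separated scales consult different samples and reach nearly independent verdicts. After normalization, the score difference becomes a stationary Gaussian process in $\tau=\log\lambda$ with correlation $\operatorname{sech}((\tau-\tau')/2)$. The same process describes Kac polynomials near $\pm1$.

Constant or polynomially growing degrees of freedom do not remove the dependence on the scale either.

**Theorem 6.** *Assume (C1) and (C2). Replace the degrees of freedom $t$ by a non-decreasing sequence $\nu_t>0$ with $\sup_t\nu_{2t}/\nu_t<\infty$. Then the probability that all sufficiently small $\lambda$ fail to select $\gamma_*$ has a positive lower limit.*

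## Comparison with Earlier Numerical Experiments

Määttä and Roos (2016) used Laplace noise with $\sigma^2=4$ and between 100 and 200 samples. The quantity $n\lambda^2/\sigma^2$ was therefore at most $1/2$ for their choice $\lambda^2=0.01$, and above 20 for their choices $\lambda^2=1$ and $\lambda^2=100$.

They report that the smallest scale performed poorly when one or five of the ten covariates were active. It performed well when all ten were active, so that overfitting was impossible. Theorems 3 and 4 suggest this pattern. The comparison is only qualitative, since our results are asymptotic and their covariates were Gaussian.

## Discussion and Open Problems

The hybrid is insensitive to its scale over a range that expands with $n$. Under (C1) alone, the lower end of that range has exact order $1/\log n$ in the worst case. Under (C2) it has exact order $n^{-1/2}$, and the number of reversals over all scales grows without bound. The growth is slow, so the thresholds are the results most relevant to practice. Optimizing the scale avoids the problem asymptotically.

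We leave two questions open. The first concerns the probability that there is no reversal at all. The limiting process has no zero on an interval of length $T$ with probability $e^{-3T/16+o(T)}$ (Poplavskyi and Schehr 2018; FitzGerald, Tribe, and Zaboronski 2022). This suggests the rate $n^{-3/32+o(1)}$, which we have not proved. The second question is how heavy the tails of a predictive family can be if all scales are to be consistent simultaneously.

## Appendix: Proofs of Theorems

Assumption (C1) is in force throughout. Positive constants $c,C$ may change from line to line and do not depend on $n$, $t$ or $\lambda$. We omit $\gamma$ from the notation when it is fixed.

Let $S_t=\sum_{s=-m}^tz_s^{\mathrm T}\varepsilon_s$. Let $A_{t,\gamma}$ be the inverse of the $\gamma\times\gamma$ block of $\sum_{s=-m}^tz_s^{\mathrm T}z_s$, padded with zeros. Define $A_\gamma$ from $\Lambda$ in the same way, so that $tA_{t,\gamma}\to A_\gamma$. Write
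$$u_{t,\gamma}=z_t(\widehat\beta^{(\gamma)}_{t-1}-\beta),\qquad e_{t,\gamma}=\varepsilon_t-u_{t,\gamma},\qquad \theta_\gamma=(A_\gamma\Lambda-I)\beta .$$
Then $\theta_\gamma=0$ exactly when $\gamma$ is correct.

Since $S_t/t\to0$ almost surely and in $L^2$, the same holds for $u_t-z_t\theta_\gamma$. Thus $\bar u=\sup_t|u_t|$ is almost surely finite, the $e_t^2$ are uniformly integrable, and
$$\frac1n\sum_{t=1}^ne_t^2\to\sigma^2+\theta_\gamma^{\mathrm T}\Lambda\theta_\gamma\quad\text{in probability}. \tag{3}$$
For correct $\gamma$ we have $u_t=z_tA_{t-1}S_{t-1}$ and $\mathrm Eu_t^2\le C/t$. Under (C2) we also have $\mathrm Eu_t^4\le C/t^2$.

Put $w_t=\lambda\sqrt t$ and $\ell_w(x)=\frac12\log(w^2+x^2)$. Up to a term that does not depend on $\gamma$, the criterion (2) equals
$$D_n^\gamma(\lambda)=\sum_{t=1}^n(t+1)\big[\ell_{w_t}(\varepsilon_t-u_t)-\ell_{w_t}(\varepsilon_t)\big].$$

### Comparison with PLS

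Let $P^\gamma_{k,n}=\sum_{t=k+1}^n(e_t^2-\varepsilon_t^2)$. The first lemma uses the standard decomposition of PLS (Wei 1992; Ing 2007).

**Lemma 7.** *For correct $\gamma$, $P^\gamma_{0,n}/\log n\to\sigma^2|\gamma|$ in probability. If $\gamma\supsetneq\gamma_*$, then uniformly in $0\le k\le n$,*
$$P^\gamma_{k,n}-P^{\gamma_*}_{k,n}\ge\frac{\sigma^2}2\log\frac{n+1}{k+1}-O_P(1).$$

*Proof.* Put $d_t=z_tA_tz_t^{\mathrm T}\le C/t$ and $Q_t=S_t^{\mathrm T}A_tS_t$. The residual sum of squares is $\sum_{s\le t}\varepsilon_s^2-Q_t$, and its increment at time $t$ is $(1-d_t)e_t^2$. Hence
$$P_{k,n}=Q_k-Q_n+\sum_{t=k+1}^nd_te_t^2,\qquad Q_n=O_P(1).$$

Let $\sigma_t^2=\mathrm E[\varepsilon^2;\varepsilon^2\le t]$, which increases to $\sigma^2$. The series $\sum d_t(e_t^2-\sigma_t^2)$ converges almost surely. Indeed, $\sum d_t\mathrm E|e_t^2-\varepsilon_t^2|<\infty$, almost surely $\varepsilon_t^2\le t$ for large $t$, and $\sum t^{-2}\mathrm E[\varepsilon^4;\varepsilon^2\le t]<\infty$.

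Since $1-d_t$ is a ratio of consecutive Gram determinants, $\sum_{t=1}^nd_t=|\gamma|\log(n+1)+O(1)$. This gives the first claim. For the second, $A_{t,\gamma}\succeq A_{t,\gamma_*}$, so $Q_k$ and $d_t$ are at least as large for $\gamma$ as for $\gamma_*$. Also $\sigma_t^2\ge\sigma^2/2$ for all but finitely many $t$. □

Define $\Phi_w(x)=x^2-w^2\log(1+x^2/w^2)$. Then
$$2\lambda^2D_n(\lambda)=\sum_{t=1}^n\Big(1+\frac1t\Big)\big[e_t^2-\varepsilon_t^2-\Phi_{w_t}(e_t)+\Phi_{w_t}(\varepsilon_t)\big]. \tag{4}$$

**Lemma 8.** *If $\lambda_n\sqrt n\to\infty$, then with probability tending to one, $D_n^\gamma(\lambda)>D_n^{\gamma_*}(\lambda)$ for all incorrect $\gamma$ and all $\lambda\ge\lambda_n$.*

*Proof.* For $\lambda\ge\lambda_n$ we have $0\le\Phi_{w_t}(x)\le x^2\min\{1,x^2/(\lambda_n^2t)\}$. By uniform integrability, the $\Phi$ terms in (4) contribute $o_P(n)$ uniformly in $\lambda\ge\lambda_n$. By (3), $2\lambda^2D_n^\gamma(\lambda)/n\to\theta_\gamma^{\mathrm T}\Lambda\theta_\gamma$ in probability, uniformly on that range. □

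Let $\phi_w(x)=\Phi_w'(x)=2x^3/(w^2+x^2)$, so that $0\le\phi_w'(x)\le6\min(1,|x|/w)$. For correct $\gamma$, Taylor's formula in (4) gives
$$2\lambda^2[D_n(\lambda)-D_k(\lambda)]=P_{k,n}+\sum_{t=k+1}^nu_t\phi_{w_t}(\varepsilon_t)+R_{k,n}(\lambda), \tag{5}$$
$$|R_{k,n}(\lambda)|\le\Xi+3\sum_{t>k}u_t^2\min\Big(1,\frac{|\varepsilon_t|+|u_t|}{w_t}\Big). \tag{6}$$
Here $\Xi=2\sum_tt^{-1}|u_t|(|\varepsilon_t|+|u_t|)$ accounts for the factor $1/t$ in (4), and it has finite mean.

*Proof of Theorem 1.* (i) Using $\min(1,x)\le\sqrt x$ in (6) gives $|R_{0,n}(\lambda)|\le\Xi+\lambda^{-1/2}\Xi'$, where
$$\Xi'=3\sum_tt^{-1/4}u_t^2(|\varepsilon_t|+\bar u)^{1/2}<\infty\quad\text{almost surely}.$$
Next, $|\phi_w(x)|$ decreases in $w$, and
$$\int_0^\infty s^{-1/2}\,\mathrm E|\phi_{\sqrt s}(\varepsilon)|\,ds=2\pi\sigma^2. \tag{7}$$
Therefore
$$\mathrm E\sup_{\lambda\ge\lambda_n}\sum_t|u_t\phi_{w_t}(\varepsilon_t)|\le C\sum_tt^{-1/2}\,\mathrm E|\phi_{\lambda_n\sqrt t}(\varepsilon)|\le\frac C{\lambda_n}.$$
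By (5), $\sup_{\lambda\ge\lambda_n}|2\lambda^2D_n(\lambda)-P_{0,n}|=o_P(\log n)$ for each correct subset. Lemmas 7 and 8 finish the proof.

(ii) Take $\gamma=\{1,2\}$ and $\lambda=K/\log n$. The function $g(w)=\mathrm E\phi_w(\varepsilon)$ is bounded and continuous. Replacing $\phi_{w_t}(\varepsilon_t)$ by $g(w_t)$ in (5) introduces a martingale error of variance $O(\log n)$.

For this design,
$$u_{t,\gamma}-u_{t,\gamma_*}=t^{-1}\sum_{s<t}\varepsilon_s+O(t^{-2}\|S_{t-1}\|),$$
and the error terms are summable in $L^1$. Lemma 7 and the bound on $R_{0,n}$ now give
$$2\lambda^3[D_n^\gamma(\lambda)-D_n^{\gamma_*}(\lambda)]=K\sigma^2+\lambda\sum_{t=1}^n\frac{g(\lambda\sqrt t)}t\sum_{s<t}\varepsilon_s+o_P(1).$$

Apply Donsker's theorem to the terms with $\delta\le\lambda^2t\le1/\delta$. By (7), the other terms are negligible in $L^1$ as $n\to\infty$ and then $\delta\to0$. The right-hand side therefore converges in law to
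$$K\sigma^2+\sigma\int_0^\infty g(\sqrt s)B_0(s)\,\frac{ds}s,$$
where $B_0$ is a standard Brownian motion. This limit is Gaussian with variance $\sigma^2\int_0^\infty(\int_y^\infty g(\sqrt s)\,ds/s)^2dy$, which is positive unless $g\equiv0$.

If $\mu$ and $\check\mu$ are the laws of $\varepsilon$ and $-\varepsilon$, then
$$g(\sqrt s)=\int_{(0,\infty)}\frac{2x^3}{s+x^2}\,(\mu-\check\mu)(dx).$$
By uniqueness of the Stieltjes transform, $g\equiv0$ would force $\mu=\check\mu$. So the limit is negative with positive probability.

Finally, if $\lambda_n\log n\not\to\infty$, then $\lambda_n\le K/\log n$ infinitely often for some $K$, and $(\lambda_n)$ is not safe. □

*Proof of Corollary 2.* The derivative of (2) with respect to $\log\lambda$ is
$$n-\sum_{t=1}^n\frac{(t+1)e_t^2}{\lambda^2t+e_t^2}.$$
It is non-decreasing in $\lambda$, strictly increasing unless all $e_t$ vanish, and tends to $n$ as $\lambda\to\infty$.

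Let $\lambda_0=\sigma/2$. By (3) and uniform integrability, the derivative at $\lambda_0$ divided by $n$ tends in probability to $1-(\sigma^2+\theta_\gamma^{\mathrm T}\Lambda\theta_\gamma)/\lambda_0^2<0$. With probability tending to one, each $\gamma$ thus has a unique minimizer $\widehat\lambda_\gamma>\lambda_0$. Theorem 1(i) then gives, for all $\gamma\ne\gamma_*$,
$$H_n(\gamma,\widehat\lambda_\gamma)>H_n(\gamma_*,\widehat\lambda_\gamma)\ge\inf_\lambda H_n(\gamma_*,\lambda).\qquad\square$$

### Estimates for Small Scales

From now on, (C2) also holds. We allow complex $w$ and $\lambda$ in the sector $\mathcal S=\{w\ne0:|\arg w|<\pi/4\}$ and use the principal logarithm. For real $u$, put
$$\psi_w(x)=\frac x{w^2+x^2},\qquad X_w(u)=\ell_w(\varepsilon-u)-\ell_w(\varepsilon),\qquad U_w(u)=\mathrm EX_w(u).$$

**Lemma 9.** *Part (a) holds for $w\in\mathcal S$, and the other parts hold for $w>0$.*

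*(a) $|U_w(u)|\le Cu^2|w|^{-1/4}$ and $\mathrm E|X_w(u)-X_w(v)|^2\le C(u-v)^2/|w|$.*

*(b) $\mathrm E|X_w(u)-X_w(v)|^p\le C|u-v|$ for $p=2,4$.*

*(c) $\mathrm E|X_w(u)+u\psi_w(\varepsilon)|^2\le C|u|^{9/4}w^{-5/4}$.*

*(d) $|\partial_wU_w(u)|\le C|u|$ and $\mathrm E|\partial_wX_w(u)|^2\le C/w$.*

*(e) $U_w(u)$ is even in $u$, zero at $u=0$, strictly increasing in $|u|$, and non-increasing in $w$.*

*Proof.* Norms in this proof refer to Lebesgue measure. On $\mathcal S$ we have $|w^2+x^2|\ge(|w|^2+x^2)/\sqrt2$, so $\|\psi_w\|_p\le C_p|w|^{1/p-1}$ for $p>1$. By symmetry,
$$U_w'(u)=\int_0^\infty\psi_w(x)[f(x-u)-f(x+u)]\,dx .$$
For $u>0$ the bracket is non-negative and has integral $\Pr[|\varepsilon|\le u]>0$. This proves (e).

Since $f'$ is bounded and integrable, $|U_w'(u)|\le2|u|\,\|f'\|_4\|\psi_w\|_{4/3}$. Also $\mathrm E|X_w(u)-X_w(v)|^2\le f(0)(u-v)^2\|\psi_w\|_2^2$. This proves (a).

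For (b), use $|\ell_w(x-u)-\ell_w(x-v)|\le\big|\log|x-u|-\log|x-v|\big|$. By scaling, the $p$th power of the right-hand side has integral $C|u-v|$.

The left-hand side of (c) is at most $Cu^2/w$, and it is also at most $Cu^4\|\psi_w'\|_2^2=Cu^4/w^3$. Interpolation gives (c).

For (d), the function $\partial_w\ell_w(x)=w/(w^2+x^2)$ has integral $\pi$, its square has integral $\pi/(2w)$, and $f$ is bounded and Lipschitz. □

Applying (a) at $w+n^{-1/2}$, and then (d) and (e), gives
$$0\le U_w(u)\le Cu^2(w+n^{-1/2})^{-1/4}+C|u|n^{-1/2}\qquad(w>0,\ n\ge1). \tag{8}$$

Split $D_n=\bar D_n+\widehat D_n$, where $\bar D_n=\sum_{t=1}^n(t+1)U_{w_t}(u_t)$ is the drift and $\widehat D_n$ is a martingale. Write $\omega=\lambda\sqrt n$. For correct $\gamma$ and $\lambda\in\mathcal S$, Lemma 9(a) gives
$$\mathrm E|\bar D_n|^2\le Cn^2|\omega|^{-1/2},\qquad\mathrm E|\widehat D_n|^2\le Cn^2|\omega|^{-1}. \tag{9}$$

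We normalize by setting $\omega=e^\tau$ and
$$F_n^\gamma(\tau)=n^{-1}e^{\tau/2}D_n^\gamma(e^\tau/\sqrt n).$$
This function is holomorphic on the strip $|\operatorname{Im}\tau|<\pi/4$. By (9) and the mean value inequality for $|F_n^\gamma|^2$, every real $x$ satisfies
$$\mathrm E\sup\big\{|F_n^\gamma(\tau)|^2:|\operatorname{Re}\tau-x|\le2,\ |\operatorname{Im}\tau|\le\pi/8\big\}\le C(1+e^{x/2}). \tag{10}$$

Let $G(\tau)$ be a $q\times q$ matrix of independent centered Gaussian processes, each with covariance $\operatorname{sech}((\tau-\tau')/2)$ on the real line.

**Lemma 10.** *Let $x_{n,1},\dots,x_{n,r}$ be real sequences with $x_{n,i}\to-\infty$, $x_{n,i}+\frac12\log n\to\infty$, and $|x_{n,i}-x_{n,j}|\to\infty$ for $i\ne j$. Jointly over $i$ and all correct $\gamma$,*
$$F_n^\gamma(x_{n,i}+\cdot)\Rightarrow\operatorname{tr}\big[A_\gamma V^{1/2}G_i(\cdot)\Lambda^{1/2}\big]$$
*in the topology of locally uniform convergence on the strip. Here the $G_i$ are independent holomorphic versions of $G$, and $V$ is an almost surely positive definite random matrix independent of them.*

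*Proof.* Tightness follows from (9), the mean value inequality and Montel's theorem. It remains to identify the finite-dimensional limits on the real axis. Define
$$B_n(s)=\frac{S_{\lfloor ns\rfloor}}{\sqrt n},\qquad Y_n^\omega(s)=-\sqrt{\frac\omega n}\sum_{1\le t\le ns}z_t^{\mathrm T}\psi_{w_t}(\varepsilon_t),\qquad M_n^\omega=\int_0^1B_n(s-)\,dY_n^\omega(s)^{\mathrm T}.$$
The summands of $Y_n^\omega$ are centered by symmetry.

Whenever $n\lambda\to\infty$, we have
$$n^{-1}\sqrt\omega\,\widehat D_n^\gamma(\lambda)=\operatorname{tr}(A_\gamma M_n^\omega)+o_P(1). \tag{11}$$
Indeed, by Lemma 9(c), linearizing in $u_t$ causes a martingale error with variance at most
$$C\omega n^{-2}\sum_{t=1}^nt^{2-9/8}(\lambda\sqrt t)^{-5/4}\le C(n\lambda)^{-1/4}.$$
Replacing $(t+1)A_{t-1,\gamma}$ by $A_\gamma$ causes one with variance $\omega n^{-2}\sum_{t=1}^no(t)/w_t=o(1)$. When $\omega\to0$, the normalized drift vanishes by (9).

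We next find the joint limit of $B_n$ and finitely many $Y_n^\omega$. Since $\int\psi_w\psi_{w'}\,dx=\pi/(w+w')$,
$$\sqrt{ww'}\,\mathrm E[\psi_w(\varepsilon)\psi_{w'}(\varepsilon)]=\frac{\pi f(0)}2\operatorname{sech}\Big(\frac12\log\frac w{w'}\Big)+o(1)\qquad(w,w'\to0).$$
The error is uniform in $w/w'$, by Cauchy–Schwarz and the fact that $\int\psi_1(x)^2|f(wx)-f(0)|\,dx\to0$. Thus, if $\omega,\omega'\to0$ and $\log(\omega/\omega')\to d\in[-\infty,\infty]$,
$$\operatorname{Cov}\big(Y_n^\omega(s),Y_n^{\omega'}(s)\big)\to\pi f(0)\operatorname{sech}(d/2)\sqrt s\,\Lambda .$$
The covariance of $Y_n^\omega$ with $B_n$ is $O(\sqrt\omega)$, because $|x\psi_w(x)|\le1$.

Lindeberg's condition holds for $Y_n^\omega$. Its increments with $t\le\delta n$ have total variance $O(\sqrt\delta)$, and the others are bounded by $C(\delta n\omega)^{-1/2}\to0$. The functional central limit theorem therefore gives a Brownian limit $B$ with covariance $\sigma^2\Lambda s$. It also gives continuous Gaussian limits $Y$ with independent increments, and these are independent of $B$.

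We now use a case of Theorem 2.2 of Kurtz and Protter (1991). If adapted processes $(B_n,Y_n)$ converge jointly in law in the Skorokhod topology, and the $Y_n$ are martingales bounded in $L^2$, then their stochastic integrals converge jointly with them. Hence $M_n^\omega\Rightarrow M=\int_0^1B\,dY^{\mathrm T}$.

Given $B$, two such limits $M,M'$ are jointly centered Gaussian, with
$$\operatorname{Cov}(M_{ij},M'_{kl}\mid B)=\operatorname{sech}(d/2)\,V_{ik}\Lambda_{jl},\qquad V=\frac{\pi f(0)}2\int_0^1B(s)B(s)^{\mathrm T}\frac{ds}{\sqrt s}.$$
The matrix $V$ is positive definite because a Brownian path almost surely spans $\mathbb R^q$. This is the stated limit. □

*Proof of Theorem 3.* **Sufficiency.** Suppose $\lambda_n\sqrt n\to\infty$. By Theorem 1(i) and Lemma 8, we need only consider correct subsets and $\lambda\in[\lambda_n,1]$. Cover this range by the sets $I_k=\{\lambda:k\le\lambda^{-2}\le2k\}$, where $k=1,2,4,\dots$ and $k\le\lambda_n^{-2}$. On $I_k$ we bound three terms of (5).

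First, $\sup_{I_k}|2\lambda^2D_k(\lambda)|$ has bounded second moment, by (10) with $k$ in place of $n$.

Second, $\sum_{k<t\le n}u_t\phi_{w_t}(\varepsilon_t)$ is a martingale by symmetry. For $w\in\mathcal S$ we have $|\phi_w(x)|\le Cx^2/|w|$, so its second moment is at most $C/(k|\lambda|^2)$. By the mean value inequality in $\log\lambda$, its supremum over $I_k$ has bounded second moment.

Third, the sum in (6) is at most $1+\bar u$ times
$$\sqrt{2k}\sum_{t>k}t^{-1/2}u_t^2(1+|\varepsilon_t|),$$
which also has bounded second moment.

Consequently,
$$\sup_{I_k}|2\lambda^2D_n(\lambda)-P_{k,n}|\le\Xi+(1+\bar u)\rho_{k,n},\qquad\mathrm E\rho_{k,n}^2\le C.$$
Since $k$ runs over powers of two and $n/k\ge n\lambda_n^2\to\infty$,
$$\mathrm E\max_k\frac{\rho_{k,n}^2}{\log^2(n/k)}\le\sum_k\frac C{\log^2(n/k)}\to0 .$$
The errors are thus $o_P(\log(n/k))$ uniformly in $k$, and Lemma 7 shows that $(\lambda_n)$ is safe.

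**Necessity.** Fix $\omega=K$ and $\gamma\supsetneq\gamma_*$, and put $\Gamma=A_\gamma-A_{\gamma_*}\ne0$. Equation (11) and the Lindeberg argument still apply. The limit $(B,Y)$ now has independent Gaussian increments with covariance density $\Sigma(s)\otimes\Lambda$, where $\Sigma(s)$ is the covariance matrix of
$$\big(\varepsilon,\,-\sqrt K\,\psi_{K\sqrt s}(\varepsilon)\big).$$
These two variables are not proportional, so $\Sigma(s)$ is nonsingular. Hence $Y$ has a nondegenerate Gaussian component independent of $B$. Given $B$, the variable $\operatorname{tr}(\Gamma M)$ is almost surely Gaussian with positive variance.

For the drifts, Lemma 9(a) and (e) give $\bar D_n^{\gamma_*}\ge0$ and
$$\frac{\sqrt K}n\bar D_n^\gamma\le\frac{C_K}n\sum_{t=1}^n\Big(\frac tn\Big)^{-9/8}\Big\|B_n\Big(\frac{t-1}n\Big)\Big\|^2\Rightarrow C_K\int_0^1s^{-9/8}\|B(s)\|^2ds.$$
This convergence is joint with that of $M_n^\omega$, since the terms with $t\le\delta n$ contribute $O(\delta^{7/8})$ in mean.

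So $\sqrt K(D_n^\gamma-D_n^{\gamma_*})/n$ is bounded above by variables that converge in law to $\operatorname{tr}(\Gamma M)$ plus a finite function of $B$. That limit is negative with positive probability. This proves the claim about $K/\sqrt n$, and necessity follows as in Theorem 1. □

### The Selection Path

For every subset, Lemma 9(d) gives $\mathrm E|\partial_\lambda\widehat D_n|^2\le Cn^{7/2}/\lambda$. Taking square roots and integrating in $\lambda$, we get
$$\mathrm E\sup_{0<\lambda\le\lambda_0}|\widehat D_n(\lambda)-\widehat D_n(\lambda_0)|\le Cn^{7/4}\sqrt{\lambda_0}. \tag{12}$$

*Proof of Theorem 4.* (i) Fix $K$ and consider $0<\lambda\le K/\sqrt n$. By Lemma 9(b) and (12), every martingale part is $O_P(n^{3/2})$ uniformly on this range. By (8), $\bar D_n^{\gamma_*}=O_P(n^{9/8})$ uniformly.

Let $\gamma$ be incorrect. The numbers $(z_t\theta_\gamma)^2$ are bounded and have a positive limiting average. So for some $\delta>0$, almost surely for large $n$, at least $\delta n$ indices in $(n/2,n]$ have $|u_{t,\gamma}|\ge\delta$. Lemma 9(e) gives $\bar D_n^\gamma\ge\frac12\delta n^2U_K(\delta)$ throughout the range, and $U_K(\delta)>0$.

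The claim thus holds on $(0,K/\sqrt n]$ for every fixed $K$, and hence for some sequence $K_n\to\infty$. Lemma 8 covers the remaining scales.

(ii) By subdividing $(a,b)$, it suffices to treat one correct subset $\gamma$. The matrices $\Pi_{\gamma'}=\Lambda^{1/2}A_{\gamma'}\Lambda^{1/2}$ are distinct orthogonal projections. For $M_0=\Lambda^{1/2}(I-2\Pi_\gamma)\Lambda^{1/2}$,
$$\operatorname{tr}(A_{\gamma'}M_0)=\|\Pi_{\gamma'}-\Pi_\gamma\|_F^2-|\gamma| .$$
Therefore the matrices $M$ for which $\gamma$ uniquely minimizes $\operatorname{tr}(A_{\gamma'}M)$ form a non-empty open set. Given $V$, the matrix $V^{1/2}G(0)\Lambda^{1/2}$ lies in this set with some probability $p(V)>0$.

Choose $r$ distinct exponents $a_i\in(a,b)$ and apply Lemma 10 with $x_{n,i}=(\frac12-a_i)\log n$. Together with (i), this shows that the probability that some $n^{-a_i}$ selects $\gamma$ has lower limit at least $1-\mathrm E(1-p(V))^r$. Let $r\to\infty$. □

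For the remaining proofs, fix $\gamma\supsetneq\gamma_*$ and put
$$\Delta_n=D_n^\gamma-D_n^{\gamma_*},\qquad v_t=u_{t,\gamma}-u_{t,\gamma_*},\qquad\Gamma=A_\gamma-A_{\gamma_*}.$$
The numbers $t\operatorname{Var}v_t=\sigma^2z_t\Gamma\Lambda\Gamma z_t^{\mathrm T}+o(1)$ are bounded and have a positive limiting average. For large $n$ there is therefore a deterministic set $T\subseteq(n/2,n]$, with $|T|\ge cn$, on which $\operatorname{Var}v_t\ge c/n$. Each such $v_t$ is a linear form in the noise with coefficients $O(1/n)$, so the Berry–Esseen theorem gives
$$\Pr[|v_t|\le x/\sqrt n]\le C(x+n^{-1/2})\qquad(t\in T,\ x>0). \tag{13}$$

To bound the number of zeros of $\Delta_n$, we must show that it is rarely very small.

**Lemma 11.** *Let $0<\lambda\le n^{-1/2}$ and $W=\lambda\sqrt n+n^{-1/2}$. For every $\eta>0$,*
$$\Pr\big[|\Delta_n(\lambda)|\le\eta n/\sqrt W\big]\le C(\eta^{1/2}+W^{1/12}).$$

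*Proof.* We may assume that $W$ is smaller than a suitable constant, so that $n$ is large, and that $W^{1/6}\le\eta\le1$. Put
$$s_n=n/\sqrt W,\qquad h=\sqrt W,\qquad\kappa=\sqrt\eta .$$
Note that $h\le\kappa$ and $(nW)^{-1}\le W$. We will bound the probability by $C\kappa$.

*Step 1: removing small noise values from the predictors.* Let $J=\{t\in(n/2,n]:|\varepsilon_t|\le h\}$. For each of the two subsets, compute $\tilde u_t$ as $u_t$ is computed, but with $\varepsilon_s$ replaced by zero for $s\in J$. Then $\tilde u_t$ depends only on the past and equals $u_t$ for $t\le n/2$. By symmetry, $\mathrm E(u_t-\tilde u_t)^2\le Ch^3/n$.

Define $\tilde\Delta_n$ by using $\tilde u_t$ in place of $u_t$, leaving the current noise $\varepsilon_t$ unchanged. By Lemma 9(a) and (b), the martingale part of $\Delta_n-\tilde\Delta_n$ has variance at most
$$Cn^3\min\Big(\frac{h^3}{n\omega},\frac{h^{3/2}}{\sqrt n}\Big)\le Ch^{3/2}s_n^2 .$$
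By (8), its drift has $L^1$ norm at most $CnW^{-1/4}=CW^{1/4}s_n$. Thus
$$\Pr[|\Delta_n-\tilde\Delta_n|>\eta s_n]\le CW^{1/4}/\eta\le C\kappa .$$

*Step 2: finding many informative samples.* Call $t\in T$ *good* if its two values of $\tilde u_t$ lie in $[-h/2,h/2]$ and differ by at least $\kappa/\sqrt n$. By (13) and Chebyshev's inequality, the probability that $t$ is not good is at most
$$C\Big(\kappa+n^{-1/2}+\frac{h^3}{\kappa^2}+\frac1{nh^2}\Big)\le C\kappa .$$

The event $t\in J$ is independent of whether $t$ is good, and it has probability $p\asymp h$. So the expected number of indices in $T\cap J$ that are not good is at most $C\kappa p|T|$. The count $|T\cap J|$ is binomial with mean $p|T|$. By the Markov and Chebyshev inequalities, $J$ contains at least $cnh$ good indices outside an event of probability $C\kappa$.

*Step 3: anti-concentration.* Condition on $J$ and on $(\varepsilon_t)_{t\notin J}$. This fixes every $\tilde u_t$. The variables $\varepsilon_t$, $t\in J$, are then independent, with density $f/p\ge c/h$ on $[-h,h]$. Hence $\tilde\Delta_n$ is a constant plus the sum of the independent variables
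$$\xi_t=(t+1)\big[\ell_{w_t}(\varepsilon_t-\tilde u_{t,\gamma})-\ell_{w_t}(\varepsilon_t-\tilde u_{t,\gamma_*})\big],\qquad t\in J.$$

For a good $t\in J$, let $\alpha<\alpha'$ be its two values of $\tilde u_t$. We have $\psi_{w_t}\ge3/(10W)$ on $[W,3W]$, and $\kappa/\sqrt n\le W$. Therefore
$$\ell_{w_t}(x-\alpha)-\ell_{w_t}(x-\alpha')\ge\frac{3\kappa}{10W\sqrt n}\qquad\text{for }x\in[\alpha'+W,\alpha'+2W].$$
On $[\alpha-2W,\alpha-W]$ the same difference is at most the negative of this bound. Both intervals lie in $[-h,h]$. With $l=\kappa\sqrt n/(10W)$, each of the events $\xi_t\ge l$ and $\xi_t\le-l$ thus has conditional probability at least $cW/h$.

Write $\mathcal Q(X,l)=\sup_x\Pr[x\le X\le x+l]$. The Kolmogorov–Rogozin inequality (Rogozin 1961) states that for independent $\xi_t$ and $l'\ge l$,
$$\mathcal Q\Big(\sum_t\xi_t,l'\Big)\le\frac{Cl'}l\Big(\sum_t[1-\mathcal Q(\xi_t,l)]\Big)^{-1/2}.$$
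Take $l'=4\eta s_n$, which is allowed because $l/l'=(40\kappa\sqrt{nW})^{-1}\le1$. On the event from Step 2, the sum on the right is at least $cnW$. The conditional probability that $|\tilde\Delta_n|\le2\eta s_n$ is then at most $C\eta/\kappa=C\kappa$. Combining the three steps proves the lemma. □

The next proof uses two methods from the theory of random polynomials. One bounds zero counts by Jensen's formula and anti-concentration (see Tao and Vu 2015). The other passes to a local limit by Hurwitz's theorem (see Iksanov, Kabluchko, and Marynych 2016).

*Proof of Theorem 5.* Put $F_n=F_n^\gamma-F_n^{\gamma_*}$ and $L=\lfloor\frac12\log n\rfloor$. We count the sign changes of $F_n$ on the real line. Lemma 11 gives
$$\Pr[|F_n(-j)|\le\eta]\le C(\eta^{1/2}+e^{-j/12})\qquad(0\le j\le L). \tag{14}$$

For a compact interval $I$, let $\mathcal R(I)$ be the rectangle of points with real part within 1 of $I$ and $|\operatorname{Im}\tau|\le\pi/8$. Map it conformally to a disc and apply Jensen's formula. For any $x\in I$ this gives
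$$\#\{\text{zeros of }F_n\text{ in }I\}\le C_{|I|}\log\frac{\sup_{\mathcal R(I)}|F_n|}{|F_n(x)|}. \tag{15}$$

*Step 1: for each fixed $j_0$, there are $O_P(1)$ real zeros outside $(-L,-j_0]$.*

At the upper end, Theorem 3 implies
$$\lim_{K\to\infty}\limsup_n\Pr[F_n\text{ has a zero in }(K,\infty)]=0,$$
since otherwise some sequence $K_n\to\infty$ would contradict it. For the interval $[-j_0,K]$, apply (15) to $[-j_1,K]$ with $x=-j_1$, where $j_1\ge j_0$ is fixed and arbitrarily large. By (10) and (14), the count is $O_P(1)$.

At the lower end, take $\lambda_0=\delta/n$ with $0<\delta<1$. Lemma 11 gives
$$\Pr[|\Delta_n(\lambda_0)|\le\delta^{1/4}n^{5/4}]\le C\delta^{1/8}+o(1).$$
By (12) for the martingale parts and Lemma 9(d) for the drifts,
$$\mathrm E\sup_{0<\lambda\le\lambda_0}|\Delta_n(\lambda)-\Delta_n(\lambda_0)|\le C\delta^{1/2}n^{5/4}+C\delta n .$$
So $\Delta_n$ has a zero in $(0,\lambda_0]$ with probability at most $C\delta^{1/8}+o(1)$. The remaining interval $[\log\delta-\frac12\log n,-L]$ has bounded length. It contains $O_P(1)$ zeros of $F_n$, by (10), (14) and (15) with $x=-L$. Since $\delta$ is arbitrary, the claim follows.

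*Step 2: uniform tails for unit intervals.* For $1\le j\le L$, let $Z_j$ count the sign changes of $F_n$ in $(-j,-j+1]$. Put $\mathcal E_j=\{|F_n(-j)|\ge e^{-j}\}$ and $Z_j^*=Z_j1_{\mathcal E_j}$. By (14),
$$\Pr[Z_j=Z_j^*\text{ for all }j_0<j\le L]\ge1-Ce^{-j_0/12}. \tag{16}$$

For every $x\ge0$ we also have $\Pr[\mathcal E_j,\ |F_n(-j)|<e^{-x}]\le Ce^{-x/12}$. This follows from (14) when $x<j$, and the event is empty otherwise. By (10) and (15), the $Z_j^*$ have exponential tails uniformly in $j$ and $n$.

*Step 3: the law of large numbers.* Let $j,j'$ depend on $n$ and lie at distance at least $\sqrt L$ from each other and from $0$ and $L$. By Lemma 10, the two shifted copies of $F_n$ converge to a common non-zero random multiple of two independent scalar Gaussian processes. Each has covariance function $r(\tau)=\operatorname{sech}(\tau/2)$.

For a smooth stationary Gaussian process of unit variance, the real zeros are almost surely simple and avoid any fixed point. Their mean number per unit length is $\pi^{-1}\sqrt{-r''(0)}$. These facts follow from Bulinskaya's lemma and Rice's formula (Azaïs and Wschebor 2009). Here the mean is $1/(2\pi)$.

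Since $F_n$ is real on the real axis, Hurwitz's theorem shows that $(Z_j,Z_{j'})$ converges in law to a pair of independent counts with this mean. By (14), so does $(Z_j^*,Z_{j'}^*)$. Step 2 then gives
$$\mathrm E\Big[\Big(Z_j^*-\frac1{2\pi}\Big)\Big(Z_{j'}^*-\frac1{2\pi}\Big)\Big]\to0 .$$
The convergence is uniform over such pairs, because the sequences $j,j'$ were arbitrary.

There are $O(L^{3/2})$ other pairs, and each contributes $O(1)$. For any deterministic sets $\mathcal J_n\subseteq\{1,\dots,L\}$, therefore,
$$\frac1L\sum_{j\in\mathcal J_n}\Big(Z_j^*-\frac1{2\pi}\Big)\to0\quad\text{in mean square}.$$

Combine this with Step 1 and (16), and let $j_0\to\infty$. The total number of sign changes is $L/(2\pi)+o_P(L)$. The range $(n^{-b},n^{-a})$ corresponds to $(b-a)\log n+O(1)$ unit intervals, which gives the second limit. □

*Proof of Theorem 6.* Put $a_t=\nu_t+1$. The prediction errors are almost surely non-zero. As $\lambda\downarrow0$, the score of $\gamma$ minus that of $\gamma_*$ thus tends to
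$$\sum_{t=1}^na_t\zeta_t,\qquad\zeta_t=\log|e_{t,\gamma}/e_{t,\gamma_*}| .$$

Let $\mu_t$ be the conditional mean of $\zeta_t$ given the past. Letting $w\downarrow0$ in (8), with $t$ in place of $n$, gives $(\mathrm E\mu_t^2)^{1/2}\le Ct^{-7/8}$. Hence $\sum_{t=1}^na_t\mu_t=O_P(a_nn^{1/8})$.

Now consider
$$X_n=\frac1{a_nn^{1/4}}\sum_{t=1}^na_t(\zeta_t-\mu_t).$$
By Lemma 9(b), the conditional second and fourth moments of $\zeta_t$ are at most $C|v_t|$. Rosenthal's martingale inequality gives
$$\mathrm EX_n^4\le\frac Cn\Big[\mathrm E\Big(\sum_{t=1}^n|v_t|\Big)^2+\sum_{t=1}^n\mathrm E|v_t|\Big]\le C .$$

For $t\in T$ and large $n$, (13) and Chebyshev's inequality show that $|v_t|\ge c/\sqrt n$ and $|u_{t,\gamma_*}|\le n^{-1/4}$ with probability at least $1/2$. Given such a past, the event $|e_{t,\gamma_*}|\le|v_t|/3$ has probability at least $c/\sqrt n$, and on it $\zeta_t\ge\log2$. Thus $\mathrm E(\zeta_t-\mu_t)^2\ge c/\sqrt n$. Since $a_t\ge ca_n$ on $T$, we get $\mathrm EX_n^2\ge c$.

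Hölder's inequality now gives $\mathrm E|X_n|\ge c$. As $X_n$ is centered, its negative part has mean at least $c/2$. The Paley–Zygmund inequality gives $\Pr[X_n\le-c]\ge c$ for a smaller $c$. The drift is negligible on the scale $a_nn^{1/4}$, so $\Pr[\sum_ta_t\zeta_t<0]$ has a positive lower limit. □
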